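# ON THE COST OF EXACT SMOOTHING IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the $\ell_1$-norm destroys exact recovery, so smoothing methods drive a parameter to zero. We ask when a single smooth function suffices. Call $R$ an *exact smoothing* for $A$ if $\nabla R$ is Lipschitz, $R$ is convex on every set $\{x:Ax=b\}$, and every $s$-sparse vector uniquely minimizes $R$ among the vectors with the same measurements. Let $n/s$ exceed an absolute constant. We show that, with high probability, an $m\times n$ Gaussian matrix has an exact smoothing invariant under signed permutations if $m\ge Cs\ln^2(n/s)$, and has none if $m\le cs\ln^2(n/s)$. This is one logarithm more than $\ell_1$-minimization needs. We prove an analogous threshold, without the invariance assumption, for functions that must work for all matrices satisfying a restricted singular value condition. The upper bounds are attained by an explicit combination of Huber functions that makes the penalized least squares objective smooth and strongly convex.

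**1. Introduction.** Let $A\in\mathbb R^{m\times n}$, and let $\Sigma_s$ be the set of vectors with at most $s$ non-zero components, where $1\le s\le n-2$. A signal $x^*\in\Sigma_s$ is usually recovered from $b=Ax^*$ by solving
$$\min\{\|x\|_1: Ax=b\}.\tag{1.1}$$
For Gaussian $A$, this succeeds on all of $\Sigma_s$ with high probability once $m$ is of order $s\ln(en/s)$ [9].

The smoothed penalty algorithm (SPA) of Aybat and Iyengar [2] and the NESTA algorithm of Becker, Bobin and Candès [4] replace $\|x\|_1$ by
$$f_\mu(x)=\sum_{i=1}^nH_\mu(x(i)),\qquad H_\mu(t)=\begin{cases}t^2/(2\mu),&|t|\le\mu,\\ |t|-\mu/2,&|t|>\mu.\end{cases}$$
Aybat and Iyengar observe that their penalized problem is exact before smoothing, but need not be exact afterwards for any penalty weight. SPA therefore solves a sequence of problems with $\mu\searrow0$. We ask whether another smooth function could retain exactness, and at what cost.

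DEFINITION 1.1. *A function $R:\mathbb R^n\to\mathbb R$ is an* exact smoothing *for $A$ if*

*(i) $\nabla R$ is Lipschitz continuous, with any constant;*

*(ii) $R$ is convex on $\{x:Ax=b\}$ for every $b$;*

*(iii) every $x^*\in\Sigma_s$ is the unique minimizer of $R$ on $\{x:Ax=Ax^*\}$.*

*It is* symmetric *if, like $f_\mu$, it is invariant under permutations and sign changes of the coordinates.*

The definition covers penalty methods. If $R(x)+P(Ax-Ax^*)$ is convex with unique minimizer $x^*$ for each $x^*\in\Sigma_s$, where $P$ is any finite penalty, then (ii) and (iii) hold.

Earlier work obtains some of these properties. Restarted methods converge linearly on (1.1) by exploiting its sharpness and changing their parameters at each restart; see Roulet, Boumal and d'Aspremont [15] and Colbrook [7]. Lai and Yin [10] obtain an exact model with a smooth dual, whose parameter and conditioning depend on the signal. Selesnick [16] subtracts a generalized Huber function from $\|x\|_1$ while keeping the penalized objective convex, but his regularizer is non-smooth and depends on $A$. Carlsson, Gerosa and Olsson [6] study a regularizer that vanishes on $\Sigma_s$, with a non-convex objective. Traonmilin, Gribonval and Vaiter [17] study optimality among convex regularizers.

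The closest construction to ours is that of Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten [11]. Their spline approximation of the $\ell_0$-norm has non-negative curvature along $\ker A$ wherever few coordinates are large. They use continuation to remain in that region.

Let $\mathcal A(K,\sigma)$ be the set of matrices with $n$ columns such that
$$\|A\|_2\le1,\qquad \|Av\|_2\ge\sigma\|v\|_2\ \text{ whenever }\ \|v\|_1\le\sqrt K\|v\|_2.$$
Problem (1.1) is exact on $\mathcal A(4s,\sigma)$ for every $\sigma>0$, because a vector violating the null space property satisfies $\|v\|_1\le2\sqrt s\|v\|_2$. We prove the following.

(a) One explicit symmetric function is an exact smoothing for all of $\mathcal A(K,\sigma)$ when $K\ge72s\lceil\log_2(20/\sigma^2)\rceil$. See Theorem 2.2.

(b) For small $\sigma$ and $n\ge s/\sigma^2$, no function is an exact smoothing for all of $\mathcal A(K,\sigma)$ when $K\le cs\ln(1/\sigma)$. See Theorem 3.1.

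(c) For Gaussian $A$ and large $n/s$, the threshold for the existence of a symmetric exact smoothing is $m\asymp s\ln^2(n/s)$. The lower bound holds even if the function is chosen after $A$ is drawn. See Theorem 3.2.

Our main results are the thresholds in (b) and (c). We know of no earlier lower bound showing that smoothness costs a logarithmic factor in the number of measurements.

Section 2 gives the construction and Section 3 the lower bounds. Sections 4 and 5 treat noise and implementation.

**2. An exact smoothing for sparse recovery.** Fix an integer $J\ge5$, set $T=2^J$, and define
$$G=H_1+H_2+\frac1J\sum_{j=1}^JH_{2^j},\qquad \varphi=G-3H_T.$$
Write $G=\sum_\nu a_\nu H_\nu$, so that $\sum_\nu a_\nu=3$ and every $\nu\le T$. For $|t|\ge T$ we have $\varphi(t)=\Gamma/2$, where
$$\Gamma=\sum_\nu a_\nu(T-\nu)=3T-3-\frac{2T-2}{J}\in[2T,3T].$$
Our regularizer is
$$\Phi(x)=\sup_{\mu>0}F_\mu(x),\qquad F_\mu(x)=\mu^2\Big(\sum_{i=1}^n\varphi\big(x(i)/\mu\big)-\frac{s\Gamma}2\Big).\tag{2.1}$$
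Since $\mu^2H_\nu(t/\mu)=\mu H_{\nu\mu}(t)$, the function $F_\mu$ combines the smoothings $f_\mu,f_{2\mu},\dots,f_{T\mu}$ that a continuation scheme would visit in turn. The scale $\mu$ is then chosen by maximization. Letting $\mu\to0$ shows that $\Phi\ge0$.

For $t\ge0$ put
$$\psi(t)=2\varphi(t)-t\varphi'(t)=\sum_\nu a_\nu\big(\min\{t,T\}-\nu\big)^+,\qquad w(t)=\frac{\varphi'(t)}t,$$
with $w(0)=\varphi''(0)\le2$. The function $\psi$ is continuous and non-decreasing. It vanishes on $[0,1]$, equals $\Gamma$ on $[T,\infty)$, and satisfies $\psi(t)\ge t/2$ on $[2,T]$.

Away from the knots $w'=-\psi'/t^2\le0$, and $w(T)=0$. Hence $0\le w\le2$ and $u\mapsto\varphi(\sqrt u)$ is concave. Its tangent inequality reads
$$\varphi(r)\le\tfrac12\psi(t)+\tfrac12w(t)r^2,\qquad\text{with equality if }|r|=t.\tag{2.2}$$

To each $x$ we attach numbers $t_1,\dots,t_n\ge0$ with
$$\sum_{i=1}^n\psi(t_i)=s\Gamma.\tag{2.3}$$
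If $x\notin\Sigma_s$, take $t_i=|x(i)|/\mu_x$, where $\mu_x>0$ exists by the intermediate value theorem. If $x\in\Sigma_s$, take $t_i=T$ on $s$ indices that include the support, and $t_i=0$ elsewhere. This gives a quadratic majorant of the kind used in reweighted least squares [8].

LEMMA 2.1. *For all $y$ we have $\Phi(y)\le\frac12\sum_iw(t_i)y(i)^2$, with equality at $y=x$. The function $\Phi$ is continuous and vanishes on $\Sigma_s$. For $x\notin\Sigma_s$ we have $\Phi(x)=F_{\mu_x}(x)$.*

*Proof.* Apply (2.2) with $r=y(i)/\mu$ and $t=t_i$, and sum over $i$. By (2.3), $F_\mu(y)\le\frac12\sum_iw(t_i)y(i)^2$ for every $\mu$. If $x\notin\Sigma_s$, equality holds for $y=x$ and $\mu=\mu_x$. If $x\in\Sigma_s$, the right side vanishes at $y=x$. Finally, $\|y\|_2^2-\Phi(y)$ is a finite-valued supremum of convex functions, so it is continuous. □

THEOREM 2.2. *Let $0<\sigma\le1$, $J=\lceil\log_2(20/\sigma^2)\rceil$, $K\ge72sJ$ and $A\in\mathcal A(K,\sigma)$. For every $b$, the function*
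$$Q(x)=\Phi(x)+\tfrac12\|Ax-b\|_2^2$$
*is strongly convex on $\mathbb R^n$ with modulus $1/T\ge\sigma^2/40$, and $\nabla Q$ is $3$-Lipschitz. If $b=Ax^*$ with $x^*\in\Sigma_s$, its minimizer is $x^*$. In particular, $\Phi$ is a symmetric exact smoothing for $A$.*

*Proof.* Fix $x\notin\Sigma_s$ and $h\in\mathbb R^n$. Put $D_i=\sum_{\nu>t_i}a_\nu/\nu$ and $q=\sum_iD_ih(i)^2$. Each $H_\nu$ with $\nu>t_i$ is quadratic near $\pm t_i$, the other terms of $G$ are convex, and $H_T'$ is $1/T$-Lipschitz. Since $\Phi\ge F_{\mu_x}$ with equality at $x$,
$$\liminf_{r\to0}\frac{\Phi(x+rh)+\Phi(x-rh)-2\Phi(x)}{r^2}\ge q-\frac3T\|h\|_2^2.\tag{2.4}$$
We claim that
$$q+\|Ah\|_2^2\ge\frac4T\|h\|_2^2.\tag{2.5}$$

Split the indices into $I_0=\{t_i<2\}$, $I_1=\{2\le t_i<T\}$ and $I_2=\{t_i\ge T\}$. On $I_0$ we have $D_i\ge1/2$. For $i\in I_1$ there is a $j\le J$ with $t_i<2^j\le2t_i$, so $1/D_i\le2Jt_i\le4J\psi(t_i)$. Thus (2.3) gives
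$$\sum_{i\in I_1}1/D_i\le12sJT,\qquad |I_2|\le s.$$
Let $v$ be the restriction of $h$ to $I_1\cup I_2$. Then $\|h-v\|_2^2\le2q$, and the Cauchy–Schwarz inequality gives
$$\|v\|_1\le\sqrt{12sJTq}+\sqrt s\,\|v\|_2.$$
There are two cases.

(a) $\|v\|_1\le\sqrt K\|v\|_2$. Then $\sigma\|v\|_2\le\|Av\|_2\le\|Ah\|_2+\sqrt{2q}$, so $\|v\|_2^2\le\frac{3T}{20}(q+\|Ah\|_2^2)$.

(b) $\|v\|_1>\sqrt K\|v\|_2$. Since $J\ge5$, we have $\sqrt K-\sqrt s\ge8\sqrt{sJ}$, so $\|v\|_2^2\le\frac{3T}{16}q$.

In both cases $\|h\|_2^2\le(2+\frac{3T}{16})(q+\|Ah\|_2^2)$. As $T\ge32$, (2.5) follows.

A continuous function on a line is convex if its lower symmetric second derivative is everywhere non-negative. Indeed, after adding any positive multiple of $t^2$, its difference with a chord has no interior maximum. By (2.4) and (2.5), $Q-\frac1{2T}\|\cdot\|_2^2$ is therefore convex on every line that misses $\Sigma_s$. Such lines are dense because $s\le n-2$. By continuity the function is convex on $\mathbb R^n$.

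By Lemma 2.1, at every point the convex function $Q$ has a touching quadratic majorant with Hessian at most $3I$. Hence $Q$ is differentiable,
$$\nabla Q(x)=\big(w(t_i)x(i)\big)_{i=1}^n+A^T(Ax-b),\tag{2.6}$$
and $\nabla Q$ is $3$-Lipschitz [12, Theorem 2.1.5]. Finally, $Q\ge0=Q(x^*)$ when $b=Ax^*$ and $x^*\in\Sigma_s$. □

**3. The logarithmic factor is necessary.**

THEOREM 3.1. *There are absolute constants $c,\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$, $n\ge s/\sigma^2$ and $1\le K\le cs\ln(1/\sigma)$, then no function is an exact smoothing for every $A\in\mathcal A(K,\sigma)$.*

THEOREM 3.2. *There are absolute constants $0<c<C$ with the following property. Let $n\ge Cs$ and $m_*=s\ln^2(n/s)$. Let $A\in\mathbb R^{m\times n}$, $m\le n$, have independent standard Gaussian entries. With probability at least $1-3e^{-cm_*/50}$:*

*(i) if $m\ge Cm_*$, then $A$ has a symmetric exact smoothing, namely the function $\Phi$ of Theorem 2.2 with $\sigma=\frac16\sqrt{m/n}$;*

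*(ii) if $m\le cm_*$, then $A$ has no symmetric exact smoothing.*

Remark 3.1. *Symmetry cannot simply be dropped from (ii).* Suppose $\|Ah\|_2^2\ge2\gamma\|h\|_2^2$ on $\Sigma_{2s}$ for some $\gamma>0$. This holds almost surely when $m=2s$. Then $f(x)=\frac12\|Ax\|_2^2-\frac\gamma2\|x\|_2^2$ satisfies, for some $M$,
$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\tfrac1{2M}\|\nabla f(x)-\nabla f(y)\|_2^2\qquad(x,y\in\Sigma_s).$$
By [3], values and gradients obeying this inequality on a set extend to a convex function with Lipschitz gradient. Adding $\frac\gamma2\|x\|_2^2$ gives a strongly convex function with gradient $A^TAx$ on $\Sigma_s$. This is an exact smoothing tailored to $A$.

**3.1. Directions of convexity.** We say that $R$ is *convex along $h$* if it is convex on every line parallel to $h$. Let $\|\cdot\|_\Sigma$ be the norm whose unit ball is the convex hull of $\{y\in\Sigma_s:\|y\|_2\le1\}$ [1]. Splitting a vector into blocks of size $s$ shows that
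$$\|x\|_2\le\|x\|_\Sigma\le\sqrt{\lceil k/s\rceil}\,\|x\|_2\quad\text{if $x$ has at most $k$ non-zero components.}\tag{3.1}$$
Fix $c_0=10^{-8}$ and $\epsilon=10^{-3}$. Both lower bounds follow from the next result.

PROPOSITION 3.3. *Let the integer $J$ exceed a sufficiently large absolute constant, and let $N=4^Js$. Suppose $R:\mathbb R^N\to\mathbb R$ has the following two properties.*

*(A) $R(x)\le M\operatorname{dist}(x,\Sigma_s)^2$ for some $M<\infty$ and all $x$, where the distance is Euclidean.*

*(B) Whenever $u\ne0$ and $\delta>0$ satisfy*
$$\sum_{i:\,|u(i)|\le\delta}|u(i)|\ge c_0\sqrt{sJ}\,\|u\|_2,\tag{3.2}$$
*$R$ is convex along some $h$ with $\|h-u\|_\Sigma\le J^2\sqrt s\,\delta$.*

*Then $R\le0$ everywhere.*

We test $R$ against martingales whose increments are directions of convexity, as in Burkholder's method [5]. An arbitrary increment becomes nearly such a direction once a flat vector is added to it. One flat vector can serve for $J$ steps without growing, by the classical halving martingale in $\ell_1$ [13]. This yields Jensen's inequality up to a small perturbation.

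LEMMA 3.4. *Assume (B), with $J$ large. Let $y_1,\dots,y_{2^q}\in\mathbb R^N$, $q\le3J$, have mean $\bar y$. Suppose $2^{-q}\sum_i\|y_i-\bar y\|_2^2\le\rho^2$, where $\rho>0$. Then there are a uniformly distributed index $I$ and finitely valued random vectors $Y\in\operatorname{conv}\{y_i\}$ and $Z$ such that*
$$\mathbb P(Y\ne y_I)\le\epsilon,\qquad\|Z\|_\Sigma\le\epsilon\rho,\qquad R(\bar y+e)\le\mathbb E\,R(Y+Z+e)\ \text{ for all }e.$$

*Proof.* Put $a=\rho/\sqrt J$ and $d=3c_0\sqrt{sJ}\,a$. Call a vector *$k$-flat* if it has exactly $k$ non-zero components, all of modulus $d/k$.

*One step.* Let $\|v\|_2\le a$, and let $\Delta$ be $k$-flat with $k\ge2^Js$. We claim that, for one choice of sign, $R$ is convex along some $h$ with
$$\|h-(v\pm\Delta)\|_\Sigma\le3J^22^{-J/2}a.\tag{3.3}$$
Since $\|\Delta\|_2=d/\sqrt k\le a$, both vectors $u=v\pm\Delta$ have $\|u\|_2\le2a$. At most $k/4$ components of $v$ exceed $2a/\sqrt k$ in modulus. Hence $|u(i)|\le\delta:=3a/\sqrt k$, for both signs, on a subset $S$ of the support of $\Delta$ with $|S|\ge3k/4$. By the triangle inequality, one sign gives
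$$\sum_{i\in S}|u(i)|\ge\tfrac34d\ge c_0\sqrt{sJ}\,\|u\|_2.$$
Now (B) gives (3.3).

*The walk.* Place the $y_i$ at the leaves of a binary tree, and label each node by the mean of the leaves below it. A uniformly random descent is a martingale from $\bar y$ to $y_I$. Its increments $\pm g_1,\dots,\pm g_q$ satisfy $\mathbb E\sum_j\|g_j\|_2^2\le\rho^2$.

Let $n_j=\max\{1,\lceil\|g_j\|_2/a\rceil\}$. Replace the $j$-th increment by a simple random walk with steps $\pm g_j/n_j$, stopped at $\pm g_j$. Given the past, this takes $n_j^2\le2+2\|g_j\|_2^2/a^2$ steps on average. The resulting walk stays in $\operatorname{conv}\{y_i\}$, and its steps have length at most $a$. Its expected number of steps is at most $2q+2J\le8J$.

Stop the walk after $8000J$ steps if it has not finished, and let $Y$ be its final position. Markov's inequality gives $\mathbb P(Y\ne y_I)\le\epsilon$.

*The flat vectors.* Divide the steps into at most $8000$ rounds of at most $J$ steps. Each round carries an auxiliary vector $z$, initially $0$. In the first step of a round take $\Delta=(d/N)\mathbf 1$. In later steps obtain $\Delta$ from $z$ by reversing the signs of half of its non-zero components. Each step replaces $z$ by one of $z\pm\Delta$.

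After $i$ steps of a round, $z$ is $(2^{1-i}N)$-flat. Thus every $\Delta$ is $k$-flat with $k\ge2^Js$. By (3.1), we always have $\|z\|_\Sigma\le d/\sqrt s=3c_0\rho$.

*The coupling.* Start a point $X$ at $\bar y+e$. Suppose the walk is about to move by $\pm v$. Replacing $\Delta$ by $-\Delta$ if necessary, choose $h$ as in (3.3) for $v+\Delta$. Using one fair sign, move the walk by $\pm v$, the vector $z$ by $\pm\Delta$, and $X$ by $\pm h$.

Since $R$ is convex along $h$, no step decreases $\mathbb ER(X)$. At the end $X=Y+Z+e$, where $Z$ collects the last $z$ of each round and the errors in (3.3). For large $J$,
$$\|Z\|_\Sigma\le8000\big(3c_0+3J^{5/2}2^{-J/2}\big)\rho\le\epsilon\rho.\qquad\square$$

*Proof of Proposition 3.3.* For $0\le t\le r$, say that $x$ has *type $(r,t)$* if
$$x=y+z,\qquad y\in\Sigma_s,\qquad\|y\|_2\le r-t,\qquad\|z\|_\Sigma\le t.$$
Adding a vector of $\Sigma$-norm at most $\eta$ gives a vector of type $(r+\eta,t+\eta)$. Let $\theta\ge0$ be the least constant such that
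$$R(x)\le\theta\,r^{3/2}t^{1/2}\quad\text{for all $(r,t)$ and all $x$ of type $(r,t)$}.\tag{3.4}$$
By (A), $\theta$ is finite. We show that (3.4) also holds with $0.8\,\theta$. Then $\theta=0$, and the result follows because every vector has some type. By (A) we may assume $t>0$.

(a) $t\le r/2$. Put $v=z-\frac t{r-t}y$, so that $\|v\|_2\le2t$. For $|\xi|\le1$, the vector
$$x+\xi v=\Big(1-\frac{\xi t}{r-t}\Big)y+(1+\xi)z$$
has type $(r,(1+\xi)t)$. Apply Lemma 3.4 to the two points $x\pm v$, with $\rho=2t$ and $e=0$. With probability at least $\frac12-\epsilon$ we have $Y=x-v$, which has type $(r,0)$. Also $\|Z\|_\Sigma\le2\epsilon t\le\epsilon r$. Hence
$$R(x)\le\theta(1+\epsilon)^{3/2}r^{3/2}\Big[\big(\tfrac12+\epsilon\big)\sqrt{2t}+\sqrt{2\epsilon t}\Big]\le0.8\,\theta\,r^{3/2}t^{1/2}.$$

(b) $t>r/2$. Since $\|x\|_\Sigma\le r$, the vector $x$ is the mean of a random element of $\Sigma_s$ of length at most $r$. Following Maurey's sampling argument [18], draw $2^{3J}$ independent copies $y_i$. For some outcome, $e=x-\bar y$ satisfies $\|e\|_2\le2^{-3J/2}r$. Then (3.1) gives $\|e\|_\Sigma\le2^{-J/2}r\le\epsilon r$.

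Apply Lemma 3.4 with $\rho=r$. The vector $Y$ always has type $(r,r)$, and it has type $(r,0)$ with probability at least $1-\epsilon$. Hence
$$R(x)\le\theta(1+2\epsilon)^{3/2}r^2\big(\epsilon+\sqrt{2\epsilon}\big)\le0.1\,\theta\,r^{3/2}t^{1/2}.\qquad\square$$

Below we identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^n$. If a function $R$ on $\mathbb R^N$ has a Lipschitz gradient that vanishes on $\Sigma_s$, then it is constant on $\Sigma_s$, and $R-R(0)$ satisfies (A).

**3.2. Proof of Theorem 3.1.** Put
$$J=\lfloor\log_2(1/(3\sigma))\rfloor,\qquad N=4^Js\le n,\qquad k=c_0^2sJ/4,\qquad c=c_0^2/4.$$
For small $\sigma_0$, the integer $J$ is large and $\max\{s,K\}\le k\le N/4$.

Let $u\in\mathbb R^N$ be a unit vector with $\|u\|_1\ge2\sqrt k$. Let $A_u$ have orthonormal rows and kernel $\mathbb Ru\subset\mathbb R^n$. Take a unit vector $v\in\mathbb R^n$ with $\|v\|_1\le\sqrt k$, and any $\lambda\in\mathbb R$. Comparing $\ell_2$-norms, and also $\ell_1$-norms on the first $N$ coordinates, gives
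$$\|v-\lambda u\|_2\ge\max\Big\{1-|\lambda|,\ (2|\lambda|-1)\sqrt{k/N}\Big\}\ge\tfrac13\sqrt{k/N}\ge\sigma.$$
Since $\|A_uv\|_2=\min_\lambda\|v-\lambda u\|_2$, we have $A_u\in\mathcal A(K,\sigma)$.

Suppose $R$ is an exact smoothing for every such $A_u$, and restrict it to $\mathbb R^N$. Then (B) holds with $h=u$. On $\Sigma_s$ the gradient is orthogonal to all these $u$. They include the normalized sign vectors, which span $\mathbb R^N$, so the gradient vanishes on $\Sigma_s$. Proposition 3.3 now gives $R(u)\le R(0)$. This contradicts Definition 1.1(iii) for $A_u$ and $x^*=0$. □

**3.3. Proof of Theorem 3.2.** We use three standard bounds [9, Chapter 9]. Let $B$ be an $m\times n'$ standard Gaussian matrix with $m\le n'$. Let $S$ be a subset of the unit sphere with Gaussian width $\omega(S)$. Each of
$$\sigma_{\max}(B)\le\sqrt{n'}+1.2\sqrt m,\qquad\sigma_{\min}(B)\ge\sqrt{n'}-1.2\sqrt m,$$
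$$\inf_{v\in S}\|Bv\|_2\ge\frac m{\sqrt{m+1}}-\omega(S)-0.2\sqrt m$$
fails with probability at most $e^{-m/50}$.

(i) Take $J$ as in Theorem 2.2 and $K=72sJ$. Then $J=\mathcal O(\ln(n/s))$, and $K\le m$ for large $C$. The set $S=\{v:\|v\|_2=1,\ \|v\|_1\le\sqrt K\}$ has $\omega(S)^2=\mathcal O(K\ln(2n/K))=\mathcal O(m_*)$ [14]. For large $C$ we obtain $\inf_S\|Av\|_2\ge\sqrt m/2$ and $\|A\|_2\le3\sqrt n$. Thus $A/(3\sqrt n)\in\mathcal A(K,\sigma)$, and Theorem 2.2 applies.

(ii) Put $J=\lfloor\frac14\log_2(n/s)\rfloor$, $N=4^Js$, $c_1=c_0^2/150$ and $c=c_1/36$. Adding rows to $A$ preserves every exact smoothing. We may therefore assume that $m=\lfloor c_1sJ^2\rfloor\ge cm_*$. For large $C$, the integer $J$ is large and
$$2sJ\le m\le N/4,\qquad N\le4^{-J}n.$$

With probability at least $1-3e^{-m/50}$, the following two statements hold.

(G1) The matrix $A_0$ formed by the first $2m$ columns has all $m$ singular values in $[\sqrt m/5,\,3\sqrt m]$.

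(G2) For every unit $y\in\mathbb R^m$, at least $N$ of the other columns $a$ satisfy $\|a\|_2\le2\sqrt m$ and $a^Ty\ge\sqrt J$.

The bounds above give (G1). For (G2), fix $y$. A column qualifies if $a^Ty\in[\sqrt J,\sqrt J+1]$ and its component orthogonal to $y$ has squared length at most $2m$. For large $J$ this has probability at least
$$\tfrac12(2\pi)^{-1/2}e^{-(\sqrt J+1)^2/2}\ge e^{-J}.$$
Half-spaces intersected with a fixed ball have VC dimension at most $m+1$. For such a class, the empirical frequencies in $n-2m\ge n/2$ samples are uniformly within $\mathcal O(\sqrt{m/n})$ of the true probabilities, except with probability $e^{-m}$. This follows from [18, Section 8.3] and the bounded differences inequality. Both $\sqrt{m/n}\le J4^{-J}$ and $N/n$ are $o(e^{-J})$, so (G2) follows.

Assume (G1) and (G2), and suppose $R$ is a symmetric exact smoothing for $A$. For $x\in\Sigma_s$ and any signed permutation $\Pi$, the vector $\Pi\nabla R(x)=\nabla R(\Pi x)$ is orthogonal to $\ker A\ne\{0\}$. The signed permutations of a non-zero vector span $\mathbb R^n$, so $\nabla R(x)=0$. Hence $R-R(0)$ satisfies (A) on $\mathbb R^N$.

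To verify (B), we assign the coordinates of $u$ to signed columns of $A$ so that the resulting sum nearly cancels. The factor $\sqrt J$ gained by choosing columns is the one behind the quotient property of Gaussian matrices [19].

Let $u$ and $\delta$ satisfy (3.2), and call $i$ *small* if $|u(i)|\le\delta$. Of two disjoint sets of $2m$ indices, one carries at most half of the sum in (3.2). Call it $E$ and assign it to the columns of $A_0$. Start with $p=A_0u_E$.

Process the other indices one at a time, leaving the small ones until last. For index $i$, choose an unused column $a$ from (G2) with $y=p/\|p\|_2$, or with any $y$ if $p=0$. Replace $p$ by $p^+=p-|u(i)|a$. Then
$$\|p^+\|_2^2\le\|p\|_2^2-2\sqrt J\,|u(i)|\,\|p\|_2+4m\,u(i)^2.\tag{3.5}$$
In particular, $\|p\|_2\le3\sqrt m\|u\|_2$ throughout.

Let $W=4m\delta/\sqrt J$, and let $i$ be small. If $\|p\|_2\ge W$, then (3.5) gives $\|p^+\|_2\le\|p\|_2-\frac12\sqrt J|u(i)|$. If $\|p\|_2<W$, then $\|p^+\|_2\le W+2\sqrt m\,\delta\le2W$.

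The first alternative cannot occur at every small index, since the total decrease would then be at least
$$\tfrac14c_0J\sqrt s\,\|u\|_2>3\sqrt m\,\|u\|_2.$$
Once the second alternative has occurred, $\|p\|_2$ stays at most $2W$. The final $p$ therefore has $\|p\|_2\le2W$.

By (G1) there is a vector $\xi$ supported on $E$ with $A_0\xi_E=-p$ and $\|\xi\|_2\le10W/\sqrt m$. By (3.1),
$$\|\xi\|_\Sigma\le\sqrt{3m/s}\,\|\xi\|_2\le\frac{70\,m\delta}{\sqrt{sJ}}\le J^2\sqrt s\,\delta.$$
By construction, a signed permutation of $\mathbb R^n$ maps $h=u+\xi$ into $\ker A$. Since $R$ is symmetric, it is convex along $h$. This proves (B).

Proposition 3.3 gives $R\le R(0)$ on $\mathbb R^N$. As $N>m$, this space contains a non-zero vector of $\ker A$. This contradicts Definition 1.1(iii) at $x^*=0$. □

**4. Extension to noisy recovery.** The objective $Q$ needs no modification for noisy data or approximately sparse signals.

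COROLLARY 4.1. *Under the hypotheses of Theorem 2.2, let $b=Ax+e$ for arbitrary $x$ and $e$, and let $\hat x$ minimize $Q$. For an integer $0\le r<s$, let $E_r$ be the $\ell_1$-distance from $x$ to $\Sigma_r$. Then*
$$\|\hat x-x\|_2^2\le\frac{9E_r^2}{2(s-r)}+\frac{40}{\sigma^2}\|e\|_2^2.$$

*Proof.* Use $\varphi\le\Gamma/2$ on the $r$ largest components of $x$, and $\varphi(t)\le3|t|$ on the rest. Since $\Gamma\ge2T$,
$$F_\mu(x)\le3\mu E_r-(s-r)T\mu^2\le\frac{9E_r^2}{4(s-r)T}.$$
Strong convexity and $Q(\hat x)\ge0$ give $\|\hat x-x\|_2^2\le2TQ(x)=2T\Phi(x)+T\|e\|_2^2$. □

**5. Implementation details.** After multiplication by $\mu$, equation (2.3) is piecewise linear in $\mu$. Its breakpoints are $2^{-j}|x(i)|$ for $0\le j\le J$. Sorting them yields $\mu_x$ exactly in $\mathcal O(nJ\ln(nJ))$ operations. The gradient (2.6) then requires one product with $A$ and one with $A^T$. The rows of $A$ need not be orthogonal.

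Under the hypotheses of Theorem 2.2, start from $x_0=y_0=0$ and apply Nesterov's constant-momentum method
$$x_{k+1}=y_k-\tfrac13\nabla Q(y_k),\qquad y_{k+1}=x_{k+1}+\frac{\sqrt{3T}-1}{\sqrt{3T}+1}\,(x_{k+1}-x_k).$$
For condition number $\kappa$, this method satisfies $\|x_k-\hat x\|_2^2\le(1+\kappa)e^{-k/\sqrt\kappa}\|\hat x\|_2^2$ [12, Section 2.2]. Here $\kappa=3T\le120/\sigma^2$, so
$$\|x_k-\hat x\|_2\le\frac{11}\sigma\,e^{-k\sigma/22}\,\|\hat x\|_2.$$
Restarted methods already achieve rates of this kind [7, 15]. Here the rate comes from one fixed smooth objective. We have not tested the method numerically.

**6. Conclusion.** Continuation in the smoothing parameter can be avoided at the cost of a logarithmic factor. For Gaussian matrices, symmetric regularizers and large $n/s$, the required number of measurements rises from order $s\ln(n/s)$ to order $s\ln^2(n/s)$. Our constants are not optimized, and the lower bounds take effect only for very large $n/s$ or $1/\sigma$. We do not know whether a specially designed matrix can have a symmetric exact smoothing with $o(s\ln^2(n/s))$ rows.
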